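# A short proof of the central limit theorem for generalized expectation estimators of a population spectral distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the consistency and the central limit theorem for the generalized expectation estimator of Li and Yao (2015). The data are linear transforms of i.i.d. entries with a finite fourth moment, the dimension is proportional to the sample size, and the population covariance is bounded. The contour must enclose the spectrum, the test functions must be analytic inside its image, and asymptotic normality requires Gaussian-type second and fourth moments. No central limit theorem for random matrices is quoted. The observations are inserted one at a time into a deterministic matrix, in such a way that the log-determinant is nearly a martingale. Its variance solves the equation $v'=v^2$.

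**Keywords** Large sample covariance matrix · Population spectral distribution · Generalized expectation estimation · Central limit theorem · Log-determinant

## 1 Introduction

Let $S_n=n^{-1}\sum_{j=1}^n\mathbf x_j\mathbf x_j^*$ be the sample covariance matrix of $n$ independent centred observations of dimension $p$ with covariance $\Sigma_p$. Write $F_n$ and $H_p$ for the spectral distributions of $S_n$ and $\Sigma_p$. When $p$ is proportional to $n$, the two are related through the equation of Marčenko and Pastur (1967), and inference on the population spectral distribution (PSD) $H_p$ requires inverting this relation.

Extending work of Mestre (2008) and Bai et al. (2010), Li and Yao (2015) estimate $\int f\,\mathrm dH_p$, for analytic $f$, by a contour integral. Their main result is a central limit theorem (CLT) at rate $n$. Deitmar (2025) obtains a CLT for a related estimator with Gaussian data. Both papers convert an existing CLT for the sample spectrum.

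The difficulty lies in that input, which for Li and Yao is Lemma 1.1 of Bai and Silverstein (2004). Its proof truncates the entries, computes a variance with resolvents from which two observations are removed, and treats tightness and bias in separate sections. Later work for general $\Sigma_p$ widens the scope of the lemma but retains this martingale scheme; see Najim and Yao (2016) and Yin and Zhou (2026). Lytova and Pastur (2009) and Shcherbina (2011) give other approaches for $\Sigma_p=I$.

The purpose of this paper is to prove the theorem of Li and Yao, together with this input, by one telescoping argument. We start from the deterministic equivalent $b\Sigma_p-z$ of $S_n-z$ and replace the $n$ portions $b\Sigma_p/n$ successively by $\mathbf x_k\mathbf x_k^*/n$. The Marčenko–Pastur equation says precisely that, apart from a constant, the increments of the log-determinant have no first-order drift. One Taylor expansion then gives both the Gaussian limit and the bias. The entries are never truncated, no pair of observations is removed, and no tail estimate for extreme eigenvalues is needed.

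Several ingredients have earlier sources.

- Adding observations one at a time goes back to Marčenko and Pastur (1967). The closest work is Cheng and Montanari (2024), who use the same interpolation, with random coefficients and real $z$, to bound resolvent traces in ridge regression.
- The interpolation is a discrete method of characteristics; compare von Soosten and Warzel (2019), Landon and Sosoe (2022) and Ma and Misiakiewicz (2026).
- Expanding a log-determinant in quadratic forms is a device of Girko.
- Our passage across the real axis is an elementary case of the log-log theorem of Carleman, Levinson and Sjöberg; see Logunov (2014).

The contribution here is to obtain the whole CLT from this interpolation, which to our knowledge has not been done before.

Section 2 recalls the estimator. Section 3 states the theorems of Li and Yao, with their implicit conditions written out and one misprint corrected. All proofs are in Sect. 4.

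## 2 Generalized expectation estimation

For a measure $G$ on $\mathbb R$ with support $S_G$, put $s_G(z)=\int(x-z)^{-1}\mathrm dG(x)$ for $z\notin S_G$. Let $c>0$ and let $H$ be a compactly supported probability measure on $[0,\infty)$. By Silverstein and Bai (1995) and Silverstein (1995), for each $z\in\mathbb C^+$ the equation

$$z=-\frac1{\underline s}+c\int\frac{t}{1+t\underline s}\,\mathrm dH(t)\tag{1}$$

has exactly one solution $\underline s(z)\in\mathbb C^+$. This solution is the Stieltjes transform of a probability measure $cF+(1-c)\delta_0$, where $F=F^{c,H}$ is a compactly supported probability measure on $[0,\infty)$.

Put $u=-1/\underline s$. For non-real $z$, equation (1) can be rearranged in three ways:

$$z=u+c\int\frac{tu}{u-t}\,\mathrm dH(t),\tag{2}$$

$$\frac z{u^2}=\frac{1-c}u+c\int\frac{\mathrm dH(t)}{u-t},\tag{3}$$

$$s_H(u(z))=-z\,\underline s(z)\,s_F(z).\tag{4}$$

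Let $c_n=p/n$. Denote by $\underline s_n^0$ and $u_n^0$ the functions $\underline s$ and $u$ for the pair $(c_n,H_p)$, and by $\underline s_n$ the Stieltjes transform of $c_nF_n+(1-c_n)\delta_0$. Given a contour $C$, the generalized expectation $H(f)=\int f\,\mathrm dH$ is estimated by

$$\widehat H(f)=K(c_n,f)+\frac1{2\pi\mathrm ic_n}\oint_Cz\,\underline s_n'(z)\,f(-1/\underline s_n(z))\,\mathrm dz,\tag{5}$$

where $K(c,f)=(1-1/c)f(0)$ if $C$ encloses $0$, and $K(c,f)=0$ otherwise.

Suppose now that $H=H(\theta_0)$ belongs to a family indexed by $\theta\in\Theta\subset\mathbb R^q$. Choose $f_1,\dots,f_q$ such that $g(\theta)=(\int f_j\,\mathrm dH(\theta))_{j\le q}\in\mathbb R^q$ is one-to-one and $\widehat{\boldsymbol\gamma}_n=(\widehat H(f_j))_{j\le q}$ is real. The generalized expectation estimator (GEE) of $\theta_0$ is $\widehat\theta_n=g^{-1}(\widehat{\boldsymbol\gamma}_n)$.

## 3 Asymptotic properties

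The first three assumptions are those of Li and Yao (2015).

*Assumption (a).* $c_n\to c\in(0,\infty)$ as $n\to\infty$.

*Assumption (b).* $\mathbf x_j=\Sigma_p^{1/2}(w_{1j},\dots,w_{pj})^T$, where $(w_{ij})_{i,j\ge1}$ is an i.i.d. complex array with $\mathrm Ew_{11}=0$, $\mathrm E|w_{11}|^2=1$ and $\mathrm E|w_{11}|^4<\infty$.

*Assumption (c).* $H_p\to H$ weakly and $\sup_p\|\Sigma_p\|<\infty$.

The next two spell out what their proofs require of the contour and the test functions.

*Assumption (d).* $C$ is a positively oriented simple closed contour that avoids $0$ and encloses $S_F$. Each $f_j$ is analytic on and inside the curve $u(C)$.

*Assumption (e).* Some compact set $\mathcal K\subset[0,\infty)$ inside $C$ contains, for all large $n$, the support of $F^{c_n,H_p}$ and, almost surely, the eigenvalues of $S_n$.

**Theorem 1** *Under Assumptions (a)–(d), for each $j$:*

(i) *we have*
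$$H(f_j)=K(c,f_j)+\frac1{2\pi\mathrm ic}\oint_Cz\,\underline s'(z)f_j(-1/\underline s(z))\,\mathrm dz;\tag{6}$$

(ii) *$\widehat H(f_j)\to H(f_j)$ almost surely, provided that, almost surely, the eigenvalues of $S_n$ eventually stay bounded away from $C$. This holds in particular under (e).*

**Theorem 2** *Under Assumptions (a)–(e):*

(i) *the random vectors*
$$n\big(\widehat H(f_j)-H_p(f_j)\big)_{1\le j\le q}\tag{7}$$
*form a tight sequence.*

(ii) *If $w_{11}$ and $\Sigma_p$ are real and $\mathrm Ew_{11}^4=3$, then (7) converges weakly to $N_q(\mu,\Phi)$, where*
$$\mu_j=-\frac1{2\pi\mathrm i}\oint_Cf_j(u(z))\int\frac{t^2\underline s'(z)^2\,\mathrm dH(t)}{\underline s(z)(1+t\underline s(z))^3}\,\mathrm dz,$$
$$\Phi_{ij}=-\frac1{4\pi^2c^2}\oint_C\oint_{C'}f_i(u(z_1))f_j(u(z_2))\,\Lambda(z_1,z_2)\,\mathrm dz_2\,\mathrm dz_1,$$
$$\Lambda(z_1,z_2)=\frac{2\underline s'(z_1)\underline s'(z_2)}{(\underline s(z_1)-\underline s(z_2))^2}-\frac2{(z_1-z_2)^2}.$$
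*Here $C'$ is disjoint from $C$ and also satisfies (d) and (e).*

(iii) *If $\mathrm Ew_{11}^2=0$ and $\mathrm E|w_{11}|^4=2$, then (7) converges weakly to $N_q(0,\Phi/2)$.*

We call (ii) the *real case* and (iii) the *complex case*. For complex-valued variables, "Gaussian" refers to the real and imaginary parts jointly, and covariances are taken without conjugation.

**Theorem 3** *Assume (a)–(e). Let $\theta_0$ be an inner point of $\Theta$, and let $g$ be differentiable near $\theta_0$, with Jacobian matrix $J$ invertible at $\theta_0$.*

(i) *$\widehat\theta_n\to\theta_0$ almost surely.*

(ii) *If $J$ is continuous at $\theta_0$, then in the real and complex cases $n(\widehat\theta_n-g^{-1}(\boldsymbol\gamma_p))$ converges weakly to $J(\theta_0)^{-1}Z$. Here $\boldsymbol\gamma_p=(H_p(f_j))_{j\le q}$, and $Z$ has the limit law given in Theorem 2.*

The following remarks compare these statements with the printed ones.

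*The contour.* Assumption (e) holds whenever $C$ encloses the interval
$$\big[\liminf\lambda_{\min}(\Sigma_p)\,1_{\{c<1\}}(1-\sqrt c)^2,\ \limsup\|\Sigma_p\|\,(1+\sqrt c)^2\big].\tag{8}$$
This is verified at the end of Sect. 4. It covers the rectangles of Bai and Silverstein (2004), with which Li and Yao prove their theorem.

Enclosing $S_F$ alone is not enough. For $f\equiv1$, the estimate $\widehat H(f)$ is the proportion of eigenvalues inside $C$, while $\mu=\Phi=0$. A single outlying eigenvalue therefore contradicts the CLT.

*The test functions.* Li and Yao ask for analyticity near $S_F$, but their residue calculation uses (d), and (6) can fail without it. Take $H=\delta_1$, $f(t)=1/(1+(t-1)^2)$ and a large circle $C$. The integral in (6) vanishes, so (6) would read $1=(1-1/c)/2$.

*The mean.* Li and Yao print $(1+\underline s)^3$ in place of $(1+t\underline s)^3$. This is a misprint. For $H=\delta_\sigma$, $f(t)=t^3$ and a large contour, it gives $3\sigma^2$ instead of $3\sigma^3$, although the error scales as $\sigma^3$.

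*The Jacobian.* Continuity of $J$ is not mentioned by Li and Yao, but the delta method needs it because the centre $\boldsymbol\gamma_p$ moves. Take $f(t)=t$, $H(\theta)=\delta_{g(\theta)}$, $g(\theta)=1+\theta+\frac12\theta^2\sin(1/\theta)$ and $\Sigma_p=g(\theta_n)I$, where $1/\theta_n=2\pi\lceil\log n\rceil$. The limit is then governed by $g'(\theta_n)=1/2$ rather than by $g'(0)=1$.

## 4 Proofs

We write $\Sigma=\Sigma_p$, and $\|X\|_m$ for the $L^m$ norm of a random variable. The constant $M$ may change from line to line. It depends only on $\sup c_n$, $\sup\|\Sigma_p\|$ and the law of $w_{11}$. Put $\kappa=2$ in the real case and $\kappa=1$ in the complex case.

We use two textbook facts about martingale differences $X_k$.

- Burkholder's and Minkowski's inequalities give $\|\sum X_k\|_4^2\le M\sum\|X_k\|_4^2$.
- For a real triangular array, suppose that the sum of conditional variances tends in probability to a constant $\sigma^2$, and that $\sum_k\mathrm EX_k^21_{\{|X_k|>\varepsilon\}}\to0$ for every $\varepsilon>0$. Then $\sum X_k$ converges weakly to $N(0,\sigma^2)$ (Billingsley 1995, Theorem 35.12).

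### 4.1 Lemmas

The first lemma collects classical deterministic facts.

**Lemma 1** *Let $c$ and $H$ be as in Sect. 2.*

(i) *The map $u$ is analytic and one-to-one on $\mathbb C\setminus S_F$, and takes no value in $S_H$.*

(ii) *For $C$ as in (d), $u(C)$ is a simple closed curve, and (6) holds for every function analytic on and inside it.*

(iii) *Under (a) and (c), $\underline s_n^0(z)\to\underline s(z)$ for each non-real $z$.*

*Proof* (i) The integral in (2) is bounded for large $|u|$. Hence $u$ is bounded on bounded sets, and the meromorphic function $u$ has no poles in $\mathbb C\setminus S_F$. It preserves the two open half-planes and is real on the real axis. By (2) it is one-to-one off the real axis, hence everywhere, since it is an open map.

The right side of (4) is analytic off $S_F$. Thus $s_H$ continues analytically to the open set $u(\mathbb C\setminus S_F)$. By Stieltjes inversion, this set does not meet $S_H$.

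(ii) We have $u(z)\sim z$ at infinity. By the argument principle, the winding number of $u(C)$ about $\omega\notin u(C)$ is one minus the number of solutions of $u(z)=\omega$ outside $C$. So $u(C)$ is positively oriented, and its exterior is the image of the exterior of $C$. In particular it encloses $S_H$.

If $c\ne1$, the only zero of $u$ off $S_F$ is $z=0$, when $0\notin S_F$. Hence $u(C)$ encloses $0$ exactly when $C$ does. Since $\underline s'\,\mathrm dz=\mathrm du/u^2$, equation (3) gives
$$\oint_Cz\,\underline s'f(u)\,\mathrm dz=\oint_{u(C)}f(u)\Big[\frac{1-c}u+c\int\frac{\mathrm dH(t)}{u-t}\Big]\mathrm du=2\pi\mathrm ic\,[H(f)-K(c,f)].$$

(iii) Fix $z\in\mathbb C^+$. By (2), the sequence $u_n^0(z)$ is bounded, and taking imaginary parts shows that $\Im u_n^0(z)\ge\Im z$. Every limit point thus lies in $\mathbb C^+$ and solves (2) for $(c,H)$. Uniqueness completes the proof. □

Put $r_k=\mathbf x_k/\sqrt n$ and $\Delta_k(A)=r_k^*Ar_k-n^{-1}\operatorname{tr}\Sigma A$.

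**Lemma 2** *Assume (a)–(c), and let $A$ and $B$ be non-random matrices.*

(i) *The variables $n|\Delta_k(A)|^2$, for $n\ge1$ and $\|A\|\le1$, are uniformly integrable. In particular $\mathrm E|\Delta_k(A)|^2\le M\|A\|^2/n$.*

(ii) *In the complex case, and in the real case when $B=B^T$,*
$$\mathrm E\,\Delta_k(A)\Delta_k(B)=\kappa n^{-2}\operatorname{tr}\Sigma A\Sigma B.$$

*Proof* Let $(a_{ij})=\Sigma^{1/2}A\Sigma^{1/2}$ and $w_i=w_{ik}$. Then
$$n\Delta_k(A)=\sum_ia_{ii}(|w_i|^2-1)+\sum_{i\ne j}a_{ij}\bar w_iw_j,$$
and $\sum|a_{ij}|^2\le Mn$ when $\|A\|\le1$. Apply Burkholder's inequality twice to each of the parts $j<i$ and $j>i$. This bounds the $L^4$ norm of the second sum by $M\sqrt n$.

In the first sum, split $|w_i|^2-1$ into a bounded centred variable and a centred variable of $L^2$ norm at most $\varepsilon$. Then $\sqrt n\Delta_k(A)$ is the sum of a term bounded in $L^4$ and a term of $L^2$ norm at most $M\varepsilon$, uniformly in $n$ and $A$. This proves (i).

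With $(b_{ij})=\Sigma^{1/2}B\Sigma^{1/2}$, expanding the product gives
$$n^2\,\mathrm E\Delta_k(A)\Delta_k(B)=\sum a_{ij}b_{ji}+|\mathrm Ew_1^2|^2\sum a_{ij}b_{ij}+(\mathrm E|w_1|^4-|\mathrm Ew_1^2|^2-2)\sum a_{ii}b_{ii},$$
which proves (ii). □

We now define the interpolation. Fix a non-real $z$ and put $b=-z\underline s_n^0(z)$. Let
$$G_k=\Big(\sum_{j\le k}r_jr_j^*+\frac{n-k}n\,b\Sigma-z\Big)^{-1},\qquad0\le k\le n,$$
$$R_k=(G_k^{-1}-r_kr_k^*)^{-1}=\Big(G_{k-1}^{-1}-\frac bn\Sigma\Big)^{-1},\qquad1\le k\le n.$$
Then $G_n=(S_n-z)^{-1}$ and $G_0=b^{-1}(\Sigma-u_n^0)^{-1}$. Equations (2) and (4) for $(c_n,H_p)$ become
$$\tau:=\frac1n\operatorname{tr}\Sigma G_0=\frac1b-1,\qquad Y_n(z):=n\big(\underline s_n(z)-\underline s_n^0(z)\big)=\operatorname{tr}(G_n-G_0).\tag{9}$$

Let $\mathcal F_k=\sigma(r_1,\dots,r_k)$ and $\mathrm E_k=\mathrm E(\,\cdot\mid\mathcal F_k)$. The matrix $R_k$ is $\mathcal F_{k-1}$-measurable, so Lemma 2 applies to it conditionally. Set
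$$Q_k=r_k^*R_kr_k,\qquad\tau_k=\frac1n\operatorname{tr}\Sigma R_k,\qquad\beta_k=\frac1{1+Q_k},$$
$$\epsilon_k=Q_k-\tau_k=\Delta_k(R_k),\qquad d_k=\tau_k-\tau.$$

These quantities obey simple deterministic bounds. Replacing $z$ by $\bar z$ conjugates them all, so let $\Im z>0$. Since $\underline s_n^0$ is the transform of a probability measure on $[0,\infty)$, we have $\Im b\le0$ and $\Im(b/z)\le0$. If $N$ is $G_k^{-1}$ or $R_k^{-1}$, it follows that $\Im N\le-\Im z$ and $\Im(N/z)\le0$, where $\Im N=(N-N^*)/2\mathrm i$. Hence $N$ is invertible, $\|N^{-1}\|\le1/\Im z$, and $\Im(zN^{-1})\ge0$.

Consequently $\tau$, $\tau_k$ and $Q_k$ lie in the half-plane
$$\Pi=\{\zeta:\Im(z\zeta)\ge0\},$$
on which $\Im[z(1+\zeta)]\ge\Im z$. With $\eta=(1+|z|)/|\Im z|$, we conclude that
$$\|G_k\|,\ \|R_k\|,\ |b|,\ |\beta_k|\le\eta,\qquad|1+\zeta|^{-1}\le\eta\quad(\zeta\in\Pi).$$
Below, $O(x)$ denotes a scalar or matrix whose norm is surely at most $M\eta^Mx$.

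The resolvent identity, the Sherman–Morrison formula and (9) give
$$R_k-G_{k-1}=\frac bnR_k\Sigma G_{k-1}=O(1/n),\qquad G_k-R_k=-\beta_kR_kr_kr_k^*R_k,\tag{10}$$
$$b-\beta_k=b\beta_k(\epsilon_k+d_k).\tag{11}$$

**Lemma 3** *Assume (a)–(c), and let $z$ be non-real.*

(i) *If $B=O(1)$ is $\mathcal F_{k-1}$-measurable, then*
$$\operatorname{tr}B(G_k-G_{k-1})=\xi_k+O(|d_k|+1/n),$$
*where $\xi_k$ is $\mathcal F_k$-measurable, $\mathrm E_{k-1}\xi_k=0$ and $\mathrm E_{k-1}|\xi_k|^2=O(1/n)$.*

(ii) *For all $k\le n$, we have $n\|d_k\|_2+\|Y_n(z)\|_2\le\exp(M\eta^M)$.*

*Proof* Let $T=n^{-1}\operatorname{tr}\Sigma R_kBR_k$ and $A=bTR_k-R_kBR_k$. Both are $O(1)$. By (10) and then (11),
$$\begin{aligned}\operatorname{tr}B(G_k-G_{k-1})&=(b-\beta_k)T-\beta_k\Delta_k(R_kBR_k)+O(1/n)\\&=\beta_k\Delta_k(A)+O(|d_k|+1/n).\end{aligned}$$
Since $\beta_k-(1+\tau_k)^{-1}=O(|\epsilon_k|)$, Lemma 2 and the Cauchy–Schwarz inequality give
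$$\mathrm E_{k-1}\beta_k\Delta_k(A)=\mathrm E_{k-1}\big[\beta_k-(1+\tau_k)^{-1}\big]\Delta_k(A)=O(1/n).$$
Taking $\xi_k=\beta_k\Delta_k(A)-\mathrm E_{k-1}\beta_k\Delta_k(A)$ proves (i).

Let $m_k=1+\sum_{j\le k}\|d_j\|_2$. Martingale differences are orthogonal, so summing (i) gives
$$\|\operatorname{tr}B(G_k-G_0)\|_2=O(m_k)\qquad\text{for }B=\Sigma\text{ and }B=I.$$
By (10), $nd_{k+1}=\operatorname{tr}\Sigma(G_k-G_0)+O(1)$. Hence $\|d_{k+1}\|_2=O(m_k/n)$, and $m_{k+1}\le(1+M\eta^M/n)\,m_k$. As $m_0=1$, we obtain $m_n\le\exp(M\eta^M)$. Now (ii) follows from (9). □

It will suffice to identify the limit far from the real axis. Let
$$U=\{z:|\Re z|<1,\ |\Im z|>y_0\},\qquad y_0\ge1.$$
On $U$ we have $\eta\le3$, so the constants above are uniform there. For $z,\tilde z\in U$, mark with a tilde the quantities evaluated at $\tilde z$, and put
$$v_k(z,\tilde z)=\frac{b\tilde b}n\operatorname{tr}\Sigma G_k\Sigma\tilde G_k,\qquad a(z,\tilde z)=c\int\frac{t^2\,\mathrm dH(t)}{(t-u(z))(t-u(\tilde z))}.$$
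Since $|v_k|\le M/y_0^2$, we can fix $y_0$ so that $|v_k|\le1/2$ always. By Lemma 1(iii), $v_0\to a$, so also $|a|\le1/2$.

**Lemma 4** *Under (a)–(c), for $z,\tilde z\in U$,*
$$\frac1n\sum_{k=1}^nv_{k-1}(z,\tilde z)\to V(z,\tilde z):=-\log(1-a(z,\tilde z))\quad\text{in }L^1.$$

*Proof* With $D=G_k-G_{k-1}$,
$$n(v_k-v_{k-1})=b\tilde b\operatorname{tr}(\Sigma\tilde G_{k-1}\Sigma D)+b\tilde b\operatorname{tr}(\Sigma G_{k-1}\Sigma\tilde D)+b\tilde b\operatorname{tr}(\Sigma D\Sigma\tilde D).$$
By Lemma 3, the first two terms have $L^2$ norm $O(n^{-1/2})$. By (10), the third equals
$$\big(\tilde b\beta_k\,r_k^*R_k\Sigma\tilde R_kr_k\big)\big(b\tilde\beta_k\,r_k^*\tilde R_k\Sigma R_kr_k\big)+O\big((1+r_k^*r_k)/n\big).$$
Equation (11) and Lemmas 2 and 3 give $\|\beta_k-b\|_2=O(n^{-1/2})$. By Lemma 2 and (10), each of the two factors is therefore within $O(n^{-1/2})$ of $v_{k-1}$ in $L^2$. Hence
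$$v_k-v_{k-1}=(v_{k-1}^2+e_k)/n,\qquad\mathrm E|e_k|=O(n^{-1/2}).$$

This is Euler's scheme for $v'=v^2$. The solution with $v(0)=a$ is $v(x)=a/(1-xa)$, and $|v|\le1$ on $[0,1]$. The errors $h_k=\mathrm E|v_k-v(k/n)|$ satisfy $h_0\to0$ and
$$h_k\le(1+2/n)h_{k-1}+O(n^{-3/2}).$$
Thus $\max_kh_k\to0$, and the average converges to $\int_0^1v(x)\,\mathrm dx=-\log(1-a)$. □

The next lemma is the central step.

**Lemma 5** *Assume (a)–(c), in the real or the complex case. For large $n$ there is a random analytic function $L_n$ on $U$ with $L_n'=-Y_n$. Its finite-dimensional distributions converge to those of a Gaussian process $L$ with*
$$\mathrm EL(z)=-\frac{\kappa-1}2V(z,z),\qquad\operatorname{Cov}(L(z),L(\tilde z))=\kappa V(z,\tilde z).$$

*Proof* Define
$$L_n(z)=\sum_{k=1}^n\Big\{\log[b(1+Q_k)]-\operatorname{tr}\log\Big(I+\frac bn\Sigma R_k\Big)+b\tau\Big\}.\tag{12}$$
For $\zeta\in\Pi$, the number $b(1+\zeta)=(1+\zeta)/(1+\tau)$ is a quotient of two points of one open half-plane. It thus avoids $(-\infty,0]$, and we take the principal logarithm. The matrix logarithm is defined by its power series. So $L_n$ is analytic.

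Since
$$\det G_k^{-1}=(1+Q_k)\det R_k^{-1},\qquad\det G_{k-1}^{-1}=\det\Big(I+\frac bn\Sigma R_k\Big)\det R_k^{-1},$$
the sum telescopes:
$$e^{L_n}=\frac{\det(S_n-z)}{\det(b\Sigma-z)}\,b^ne^{n(1-b)}.$$
Taking logarithmic derivatives and using (9),
$$L_n'=-\operatorname{tr}(G_n-G_0)+nb'(1/b-1-\tau)=-Y_n.$$

We now expand the summands of (12). The second and third derivatives of $\log[b(1+\zeta)]$ are bounded on the convex set $\Pi$. With $\zeta_k=Q_k-\tau=\epsilon_k+d_k$, this gives
$$\log[b(1+Q_k)]=b\zeta_k-\tfrac12b^2\zeta_k^2+O\big(\min(|\zeta_k|^2,|\zeta_k|^3)\big).$$
The power series and (10) give
$$\operatorname{tr}\log\Big(I+\frac bn\Sigma R_k\Big)=b\tau_k-\frac{v_{k-1}(z,z)}{2n}+O(n^{-2}).$$
The first-order terms combine to $b\zeta_k-b\tau_k+b\tau=b\epsilon_k$, so $d_k$ cancels.

The variables $n|\epsilon_k|^2$ are uniformly integrable, and $\|d_k\|_2=O(1/n)$. Therefore both $\zeta_k^2-\epsilon_k^2$ and $\min(|\zeta_k|^2,|\zeta_k|^3)$ have $L^1$ norm $o(1/n)$, uniformly in $k$. It follows that
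$$L_n(z)=\sum_kb\epsilon_k-\frac12\sum_kb^2\epsilon_k^2+\frac1{2n}\sum_kv_{k-1}(z,z)+o_P(1).\tag{13}$$

In the real case $R_k$ is symmetric. In both cases, then, Lemma 2(ii), (10) and Lemma 4 give
$$\sum_k\mathrm E_{k-1}(b\epsilon_k\,\tilde b\tilde\epsilon_k)=\frac\kappa n\sum_kv_{k-1}(z,\tilde z)+O(1/n)\to\kappa V(z,\tilde z)\quad\text{in }L^1.\tag{14}$$
Uniform integrability also gives $\sum_k(\epsilon_k^2-\mathrm E_{k-1}\epsilon_k^2)\to0$ in $L^1$. Indeed, the part where $n|\epsilon_k|^2$ is below a fixed level contributes variance $O(1/n)$, and the rest is uniformly small in $L^1$ when the level is large. So the second and third sums in (13) together tend in probability to $-\frac12(\kappa-1)V(z,z)$.

The first sum is a martingale, and Lindeberg's condition follows from uniform integrability. Conjugating $b\epsilon_k$ amounts to replacing $z$ by $\bar z\in U$. Hence (14) gives the conditional variance of every real linear combination of real and imaginary parts at finitely many points. The martingale CLT and the Cramér–Wold device complete the proof. □

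It remains to pass from $U$ to the contour. Let $\mathcal K$ be as in (e). By Lemma 1(iii), $S_F\subset\mathcal K$. Let $\mathcal D=\mathbb C\setminus\mathcal K$, a connected open set, and let $\Omega_n$ be the event that all eigenvalues of $S_n$ lie in $\mathcal K$. For large $n$, the function $Y_n^\circ=Y_n1_{\Omega_n}$ is analytic on $\mathcal D$, and $\mathrm P(\Omega_n)\to1$.

**Lemma 6** *Under (a)–(c) and (e), the sequence $Y_n^\circ$ is tight for locally uniform convergence on $\mathcal D$. In the real and complex cases it converges weakly to a Gaussian analytic function $Y$. For distinct nonzero $z,\tilde z\in\mathcal D$,*
$$\mathrm EY(z)=(\kappa-1)c\int\frac{t^2\underline s'(z)^2\,\mathrm dH(t)}{\underline s(z)(1+t\underline s(z))^3},\qquad\operatorname{Cov}(Y(z),Y(\tilde z))=\frac\kappa2\Lambda(z,\tilde z).\tag{15}$$

*Proof* We claim that every point of $\mathcal D$ has a neighbourhood $W$ such that
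$$\limsup_n\big\|\sup_W|Y_n^\circ|\big\|_2<\infty.\tag{16}$$
For a non-real point, this follows from Lemma 3(ii) and Cauchy's formula on a small circle.

For a real point $x$, choose $x_1<x<x_2$ with $[x_1,x_2]\subset\mathcal D$. Fix an integer $\ell$ larger than the exponent $M$ of Lemma 3(ii). Let $\Gamma$ be the boundary of the rhombus with opposite vertices $x_1,x_2$ and angle $2\alpha$ at each, where $\alpha=\pi/(3\ell)$. Put
$$\psi(z)=\exp\{-(z-x_1)^{-\ell}-(x_2-z)^{-\ell}\},\qquad\rho=\min(|z-x_1|,|z-x_2|).$$
In the rhombus, $|\psi(z)|\le\exp(-\rho^{-\ell}/2)$, so $\psi$ extends continuously to the vertices. On $\Gamma$ we have $|\Im z|=\rho\sin\alpha$. Since $\ell>M$, Lemma 3(ii) shows that $\|\psi(z)Y_n^\circ(z)\|_2$ is bounded uniformly in $n$ and $z\in\Gamma$. Now (16) follows from Minkowski's inequality and the formula
$$Y_n^\circ(z)=\frac1{2\pi\mathrm i\,\psi(z)}\oint_\Gamma\frac{\psi(\zeta)Y_n^\circ(\zeta)}{\zeta-z}\,\mathrm d\zeta,$$
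valid for $z$ near $x$. Markov's inequality and Montel's theorem turn (16) into tightness.

Consider the real or complex case, and let $Y$ be a subsequential limit. Fix $z_0\in U^+=U\cap\mathbb C^+$. By Lemma 5, the process $\int_{z_0}^zY(\zeta)\,\mathrm d\zeta$ on $U^+$ has the finite-dimensional distributions of $L(z_0)-L(z)$.

Almost sure limits of Gaussian vectors are Gaussian. So the Taylor coefficients of $Y$ at $z_0$ are jointly Gaussian. Re-expanding along chains of discs shows that all values of $Y$ on $\mathcal D$ are jointly Gaussian. By (16) and Fatou's lemma, $\sup|Y|$ is square integrable on compact sets, so the mean and covariance of $Y$ are analytic. On $U^+$ they are
$$\mathrm EY(z)=\frac{\kappa-1}2\,\frac{\mathrm d}{\mathrm dz}V(z,z),\qquad\operatorname{Cov}(Y(z),Y(\tilde z))=\kappa\,\partial_z\partial_{\tilde z}V(z,\tilde z).$$

Subtracting (2) at $\tilde z$ from (2) at $z$ gives
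$$1-a(z,\tilde z)=\frac{z-\tilde z}{u(z)-u(\tilde z)},\qquad1-a(z,z)=\frac1{u'(z)}=\frac{\underline s(z)^2}{\underline s'(z)}.$$
The first identity gives $\partial_z\partial_{\tilde z}V=\Lambda/2$, since $u=-1/\underline s$. The second gives the mean in (15), because
$$\frac{\mathrm d}{\mathrm dz}a(z,z)=2c\int\frac{t^2\underline s\,\underline s'}{(1+t\underline s)^3}\,\mathrm dH(t).$$
By Lemma 1(i) and the identity theorem, (15) extends from $U^+$ to $\mathcal D$. As $Y(\bar z)=\overline{Y(z)}$, these moments determine the law of $Y$. Hence the whole sequence converges. □

### 4.2 Proofs of the theorems

*Proof of Theorem 1* Part (i) is Lemma 1(ii). By Lemma 3(ii), the series $\sum_n\mathrm E|\underline s_n(z)-\underline s_n^0(z)|^2$ converges for non-real $z$. With Lemma 1(iii), this shows that almost surely $\underline s_n\to\underline s$ at all non-real rational points.

The functions $\underline s_n$ are eventually uniformly bounded near $C$. By Vitali's theorem, they converge uniformly in a neighbourhood of $C$, together with their derivatives. Since $s\mapsto f_j(-1/s)$ is analytic near $\underline s(C)$, the expression (5) is defined for large $n$ and converges to (6). □

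*Proof of Theorem 2* Write $f=f_j$. By (e) and Vitali's theorem, $\underline s_n^0\to\underline s$ uniformly near $C$. For large $n$, the function $f$ is thus analytic on and inside $u_n^0(C)$. By Lemma 1(ii), formula (6) holds for $(c_n,H_p)$.

Almost surely, for large $n$, we can define near $C$ the analytic function
$$\Psi_n(z)=\int_{\underline s_n^0(z)}^{\underline s_n(z)}f(-1/s)\,\mathrm ds,$$
where the integral is taken along the segment. Then $n\Psi_n=Y_n\varphi_n$, where $\varphi_n$ is the average of $f(-1/s)$ over that segment. Almost surely, $\varphi_n\to f\circ u$ uniformly on $C$.

Subtract (6) for $(c_n,H_p)$ from (5), and integrate by parts:
$$n\big(\widehat H(f)-H_p(f)\big)=\frac n{2\pi\mathrm ic_n}\oint_Cz\Psi_n'(z)\,\mathrm dz=-\frac1{2\pi\mathrm ic_n}\oint_CY_n(z)\varphi_n(z)\,\mathrm dz.$$
By Lemma 6, $\sup_C|Y_n|$ is tight, which proves (i).

In the real and complex cases, the vector (7) converges weakly to the Gaussian vector
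$$\Big(-\frac1{2\pi\mathrm ic}\oint_CY(z)f_j(u(z))\,\mathrm dz\Big)_{1\le j\le q}.$$
The integrands are analytic between $C$ and $C'$, so either contour may be used. Taking means and covariances with (15) gives (ii) for $\kappa=2$ and (iii) for $\kappa=1$. □

*Proof of Theorem 3* The map $g$ is continuous and one-to-one near $\theta_0$. By invariance of domain, $g^{-1}$ is defined and continuous near $g(\theta_0)$. So (i) follows from Theorem 1.

Formula (6) for $(c_n,H_p)$ shows that $\boldsymbol\gamma_p\to g(\theta_0)$. The mean value theorem in each coordinate and the continuity of $J$ give, almost surely,
$$\widehat{\boldsymbol\gamma}_n-\boldsymbol\gamma_p=\big(J(\theta_0)+o(1)\big)\big(\widehat\theta_n-g^{-1}(\boldsymbol\gamma_p)\big).$$
Theorem 2 now yields (ii). □

*Verification of (e) for contours enclosing (8)* We use the Bai–Yin theorem (Bai and Silverstein 2010, Theorem 5.11). Under (a) and (b) with $\Sigma_p=I$, it states that almost surely $\lambda_{\max}(S_n)\to(1+\sqrt c)^2$ and, if $c<1$, $\lambda_{\min}(S_n)\to(1-\sqrt c)^2$. For general $\Sigma_p$, the eigenvalues of $S_n$ therefore lie eventually in any neighbourhood of (8).

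Next fix $n$, and consider $nm$ observations with covariance $\Sigma_p\otimes I_m$. As $m\to\infty$, their spectral distribution tends to $F^{c_n,H_p}$, by Lemma 3(ii), which does not use (e). The Bai–Yin theorem then places the support of $F^{c_n,H_p}$ in
$$\big[\lambda_{\min}(\Sigma_p)1_{\{c_n<1\}}(1-\sqrt{c_n})^2,\ \|\Sigma_p\|(1+\sqrt{c_n})^2\big].$$
So a small closed neighbourhood of (8) in $[0,\infty)$ serves as $\mathcal K$. □
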